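# Solution Paths and Universal Menus for Distributionally Robust Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the solution of the distributionally robust assortment optimization (DRAO) problem under the multinomial logit (MNL) model depends on the ambiguity set. How many assortments must a seller with $N$ items and capacity $K$ keep if she has not yet chosen a radius, or even a divergence?

For total variation (TV), Kullback–Leibler (KL), chi-square ($\chi^2$) and other power divergences, a larger radius only fills empty slots or exchanges items for cheaper, more attractive ones. Hence $O(NK^{1/3})$ assortments cover all radii. For KL and $\chi^2$, the worst-case count is at least half the maximum number of planar $K$-sets. For TV, KL and $\chi^2$, one algorithm solves all radii together in $\tilde O(NK^{4/3})$ time.

This structure does not extend to all $f$-divergences. We construct a single one under which all $\binom NK$ assortments are needed and DRAO is NP-hard. Nevertheless, $\exp(\Theta(\varepsilon^{-1/2}))$ assortments are necessary and sufficient to be $\varepsilon$-optimal for every $f$-divergence and every radius.

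## 1. Introduction

In assortment optimization, a seller displays at most $K$ of $N$ items, and a customer buys one of them or leaves. Under the MNL model the best display is easy to compute (Rusmevichientong et al., 2010). Because a fitted model can be wrong, DRAO instead maximizes the worst expected revenue over a divergence ball around the fitted choice distribution.

Jin et al. (2022) and Lu et al. (2026) treat KL balls. Zhang, Han and Zhou (2026) put TV, KL and $\chi^2$ balls side by side and design a separate solver for each. All of these methods take the ball as an input. Yet data from the nominal model do not reveal the size or form of a future shift, so a seller will want to compare many balls. It is not known how many different recommendations she may get under a capacity limit, or how they are related. It is also unclear whether the three divergences are tractable for a common reason, and whether every divergence is.

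We address these questions through *menus*: lists of assortments that contain an optimal, or nearly optimal, assortment for every ball in a given family. Table 1 summarizes the results.

| Balls covered | Earlier algorithms | Worst-case menu size | Computation in this work |
|---|---|---|---|
| TV, all radii | $O(N^2\log N)$ per radius | at most $N$ | $O(NK\log^2N)$ in total, exact |
| KL, all radii | $\tilde O(N^2)$ per radius | between $Ne^{\Omega(\sqrt{\log K})}$ and $O(NK^{1/3})$ | $\tilde O(NK^{4/3})$ in total, $\varepsilon$-optimal |
| $\chi^2$, all radii | heuristic search | as for KL | as for KL |
| One fixed $f$, all radii | – | $\binom NK$ | NP-hard at one radius |
| All $f$, all radii | – | $\exp(\Theta(\varepsilon^{-1/2}))$ | one top-$K$ selection per entry |

*Table 1.* Earlier running times are as reported by Zhang et al. (2026). Menus are exact except in the last row, where they are $\varepsilon$-optimal. The lower bound for KL and $\chi^2$ assumes $N\ge2K$.

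### 1.1. Our Contributions

**The Solution Path in the Radius.** We show that TV and the power divergences share a single-crossing property: as the radius grows, two items exchange priority at most once. This gives comparative statics under a capacity limit (Theorem 3.4). It also places the number of optimal assortments between the $K$-set problem and its pseudo-line version (Theorem 3.5).

The resulting algorithm (Theorem 3.6) is nearly linear in $N$ for fixed $K$. When $K\ll N^{3/4}$, it handles all radii faster than the earlier TV and KL algorithms handle one. For $\chi^2$, it removes the unimodality assumption of Zhang et al. (2026), which fails on 6.6–10% of their test instances.

**Arbitrary Divergences.** We determine the size of the smallest menu that is $\varepsilon$-optimal for all $f$-divergence balls, up to a constant in the exponent (Theorem 4.1). We also show that a solver with logarithmic dependence on the accuracy cannot exist for every $f$-divergence unless P = NP (Theorem 4.2), although the dual problem always has only two variables.

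### 1.2. Related Works

**Robust and Risk-Averse Assortment Optimization.** Without a capacity limit, Rusmevichientong and Topaloglu (2012) show that robust MNL assortments are revenue-ordered and grow with the parameter uncertainty set. Theorem 3.4 is a capacitated counterpart for divergence balls. Jin et al. (2022) study the structure of optimizers in the KL model; we rely on the account of their work in Lu et al. (2026). Xi et al. (2021) learn MNL assortments under general risk criteria, taking the optimization step as given. The link between divergences and concave utilities is classical (Ben-Tal and Teboulle, 2007), as is the comparison of risk aversion that we use (Pratt, 1964).

**Portfolios and Parametric Optimization.** Menus are called portfolios by Gupta et al. (2025). Their general bounds depend on the number of base objectives, whereas Theorem 4.1 depends only on $\varepsilon$. The relation between $K$-sets and selection problems with linearly varying weights is well known (Dey, 1998; Eppstein, 1998). Our weights are nonlinear and involve the unknown optimal value. Both bounds in Theorem 4.1 draw on the metric entropy of convex sets (Bronshtein, 1976).

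**Notations.** We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. The symbol $\tilde O$ hides polylogarithmic factors in $N$, $1/\varepsilon$ and the total attraction. Running times in Section 3 count arithmetic operations and elementary function evaluations.

## 2. Preliminary

### 2.1. Problem Formulation

**MNL Choice Model.** Item $i$ has revenue $r_i\in(0,1]$ and attraction $v_i>0$. The no-purchase option has $r_0=0$ and $v_0=1$. Let $v(S)=\sum_{i\in S}v_i$, $V=v([N])$ and $\mathcal S_K=\{S\subseteq[N]:|S|\le K\}$. Offered $S$, the customer chooses $i\in S\cup\{0\}$ with probability $p_i=v_i/(1+v(S))$. We write $\mathbb E_S[g(r)]=\sum_ip_ig(r_i)$.

**Robust Revenue.** A *generator* is a lower semicontinuous convex function $f$ on $[0,\infty)$ that is finite on $(0,\infty)$ and has $f(1)=0$. For a radius $\delta>0$, define

$$R_f^\delta(S)=\min\Big\{\sum_iq_ir_i:\ \sum_ip_if(q_i/p_i)\le\delta\Big\},\qquad R_f^\star(\delta)=\max_{S\in\mathcal S_K}R_f^\delta(S),$$

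where $q$ ranges over distributions on $S\cup\{0\}$. Since $q=p$ is strictly feasible, Lagrange duality gives (see Ben-Tal et al., 2013)

$$R_f^\delta(S)=\max_{\eta\in\mathbb R,\ \lambda\ge0}\big\{\eta-\lambda\delta+\mathbb E_S[u_{\eta,\lambda}(r)]\big\},\qquad u_{\eta,\lambda}(r)=\inf_{x>0}\{x(r-\eta)+\lambda f(x)\}.\tag{1}$$

We call a divergence *standard* if it is TV or a power divergence

$$f_k(x)=\frac{x^k-kx+k-1}{k(k-1)},\qquad k>0.$$

The limit $k=1$ is KL. Up to rescaling $\delta$, the case $k=2$ is $\chi^2$ and the case $k=1/2$ is squared Hellinger distance.

### 2.2. Menus and $K$-Sets

A family $\mathcal M\subseteq\mathcal S_K$ is an *$\varepsilon$-menu* for a collection of pairs $(f,\delta)$ if $\max_{S\in\mathcal M}R_f^\delta(S)\ge R_f^\star(\delta)-\varepsilon$ for each pair. We study two quantities.

- $M_f(N,K)$ is the size of the smallest $0$-menu for a fixed $f$ and all $\delta>0$, maximized over instances.
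- $M(\varepsilon)$ is the size of the smallest $\varepsilon$-menu for all pairs $(f,\delta)$, maximized over $N$, $K$ and instances.

A *$K$-set* of a planar point set is a subset of size $K$ that a line strictly separates from the rest. Let $Q(N,K)$ be the maximum number of $K$-sets of $N$ points.

Consider also sequences of permutations of $[N]$ in which each pair changes order at most once. Let $\bar Q(N,K)$ be the maximum number of different sets formed by the first $K$ entries of such a sequence. Refining the sequence into adjacent transpositions gives a pseudo-line arrangement, in which changes of this set are vertices of the $K$-th level.

**Theorem 2.1** (Dey, 1998; Tamaki and Tokuyama, 2003; Tóth, 2001). *We have $\bar Q(N,K)=O(NK^{1/3})$. For $N\ge2K$, we have $Q(N,K)\ge Ne^{\Omega(\sqrt{\log K})}$.*

## 3. The Solution Path under Standard Divergences

In this section, items are indexed so that $r_1\ge\dots\ge r_N$. Items of equal revenue are listed in nonincreasing order of attraction.

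### 3.1. Structure of the Path

We first put the known dual formulas into a common form. Let $s=k/(k-1)$ and $\kappa=(1+k(k-1)\delta)^{1/k}$, and define $U$, $A_\delta$ and $B_\delta$ as follows.

| Divergence | $U(t)$ | $A_\delta$ | $B_\delta$ |
|---|---|---|---|
| TV | $\min\{t,1\}$ | $1$ | $\delta$ |
| KL | $1-e^{-t}$ | $1$ | $\delta$ |
| $k>1$ | $(1-(1-t)_+^s)/s$ | $\kappa$ | $1-1/\kappa$ |
| $0<k<1$ | $((1+t)^s-1)/s$ | $\kappa$ | $1/\kappa-1$ |

For $\tau>0$, let $u_\tau(r)=\tau U(r/\tau)$. The certainty equivalent $c_\tau(S)$ is defined by $u_\tau(c_\tau(S))=\mathbb E_S[u_\tau(r)]$.

**Lemma 3.1.** *If $f$ is standard and $R_f^\star(\delta)>0$, then for every $S$,*

$$R_f^\delta(S)=A_\delta\,\sup_{\tau>0}\{c_\tau(S)-B_\delta\tau\}.$$

*On this range of radii, $A_\delta$ and $B_\delta$ are positive and $B_\delta$ is strictly increasing.*

*Remark 3.2.* For $\chi^2$, the positive part in $U$ enforces $q\ge0$. Lemma 3.4 of Zhang et al. (2026) omits it and therefore gives only a lower bound in general. For one item with $r_1=v_1=1$ and $\chi^2$ radius $3$, their expression is negative while the robust revenue is $0$.

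Let $c_\tau^\star=\max_{S\in\mathcal S_K}c_\tau(S)$, and give item $i$ the score

$$w_i(\tau)=v_i\big(u_\tau(r_i)-u_\tau(c_\tau^\star)\big)_+.$$

Let $\pi_\tau$ list the items by decreasing score, with ties going to the smaller index. Let $S_\tau$ consist of those among the first $K$ whose score is positive.

The set $S_\tau$ attains $c_\tau^\star$, by the argument of Rusmevichientong et al. (2010). With $z=u_\tau(c^\star_\tau)$, a set $S$ attains $c^\star_\tau$ exactly when $\sum_{i\in S}v_i(u_\tau(r_i)-z)\ge z$, and $S_\tau$ maximizes the left side.

Each score depends on the whole instance through $c_\tau^\star$. Even so, the order of two items can change only once.

**Lemma 3.3** (Single Crossing). *Let $\tau'<\tau$.*

1. *If $w_i(\tau)>0$, then $w_i(\tau')>0$.*
2. *If $i$ precedes $j$ in $\pi_\tau$ and $j$ precedes $i$ in $\pi_{\tau'}$, then $r_j<r_i$ and $v_j>v_i$.*

**Theorem 3.4** (One-Way Substitution). *Let $f$ be standard. For the radii with $R_f^\star(\delta)>0$, one can choose optimal assortments $S(\delta)$ so that the following hold whenever $\delta<\delta'$.*

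1. *$|S(\delta)|\le|S(\delta')|$.*
2. *Every item of $S(\delta')\setminus S(\delta)$ has lower revenue and higher attraction than every item of $S(\delta)\setminus S(\delta')$.*
3. *If $S(\delta)\ne S(\delta')$, then $v(S(\delta))<v(S(\delta'))$. In particular, an abandoned assortment never returns.*

**Theorem 3.5** (Length of the Path). *Let $1\le K<N$.*

1. *If $f$ is standard, then $M_f(N,K)\le\bar Q(N,K)+K=O(NK^{1/3})$. For TV, $M_f(N,K)\le N$.*
2. *If $f$ is any generator that is $C^2$ near $1$ with $f''(1)>0$, then $M_f(N,K)\ge Q(N,K)/2$.*

The bound for TV is implicit in Zhang et al. (2026). By part 2, no bound $O(N)$ holds uniformly in $K$ for KL or $\chi^2$. Moreover, any better upper bound for either divergence would be a better upper bound for planar $K$-sets.

### 3.2. One Algorithm for All Radii

**Algorithm Design.** We compute $S_\tau$ on a grid $\tau_0>\dots>\tau_L$.

- For TV, the grid consists of the distinct revenues.
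- For KL and $\chi^2$, fix $\varepsilon\le1/2$ and let $\tau_\ell=(1-\varepsilon)^\ell/\varepsilon$. Stop at the first $\tau_L\le\varepsilon/C$, where $C=\max\{1,\log(1+V)\}$.

The grid is explored by bisection. We say that $j$ *dominates* $i$ on $[a,b]$ if $j$ precedes $i$ in both $\pi_{\tau_a}$ and $\pi_{\tau_b}$. By Lemma 3.3, $j$ then precedes $i$ throughout the interval, so an item with $K$ dominators can be discarded. This is the $K$-skyband filter used in databases (Papadias et al., 2005).

**Algorithm 1** $\texttt{PATH}(a,b,I)$, first called with $(0,L,[N])$

1. For $\tau\in\{\tau_a,\tau_b\}$, compute $c_\tau^\star$ using only the items in $I$. Sort $I$ by $\pi_\tau$ and add $S_\tau$ to the menu.
2. If $S_{\tau_a}=S_{\tau_b}$ or $b-a\le1$, return.
3. Remove from $I$ all items with at least $K$ dominators in $I$ on $[a,b]$.
4. With $m=\lfloor(a+b)/2\rfloor$, call $\texttt{PATH}(a,m,I)$ and $\texttt{PATH}(m,b,I)$.

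**Theorem 3.6.** *For TV, Algorithm 1 returns a $0$-menu for all radii in $O(NK\log^2N)$ time. For KL and $\chi^2$, it returns an $\varepsilon$-menu for all radii in $O(NK^{4/3}\log N\log(C/\varepsilon))$ time. Within the same bounds, one can select an optimal (respectively $\varepsilon$-optimal) entry for a given radius.*

**Computational Complexity.** Suppose the menu has $P$ entries. We show in Appendix B.3 that the item sets at one depth of the recursion have total size $O(N+KP)$. The running time is therefore $O((N+KP)\log N\log L)$, which is nearly linear in the size of the input and output.

## 4. DRAO with Arbitrary Divergences

We now let the divergence vary as well.

**Theorem 4.1** (Universal Menus). *As $\varepsilon\to0$,*

$$M(\varepsilon)=\exp\big(\Theta(\varepsilon^{-1/2})\big).$$

*For the upper bound, there is a family of scoring functions $G:[0,1]\to[0,\infty)$ that depends only on $\varepsilon$. Each menu entry consists of the at most $K$ items with the largest positive values of $v_iG(r_i)$. The lower bound holds even at the fixed radius $\delta=1/4$.*

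**Theorem 4.2** (A Hard Divergence). *There is a generator $f$ with the following properties.*

1. *For rational $x>0$, the value $f(x)$ can be computed to within $2^{-p}$ in time polynomial in $p$ and the bit length of $x$.*
2. *$M_f(N,K)=\binom NK$ for all $1\le K\le N$.*
3. *It is NP-hard to decide whether $R_f^\star(1/8)>1/8$. Unless P = NP, no algorithm finds an $\varepsilon$-optimal assortment at this radius in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof Sketch.** By (1), every optimal assortment is selected by a concave scoring function. These functions have no common Lipschitz constant, so we approximate their graphs in Hausdorff distance. A horizontal error is harmless because it can be absorbed into $\eta$.

For the negative results, we start from a concave utility and build a divergence from it. Such a utility has room for order $\varepsilon^{-1/2}$ independent bumps of height $\varepsilon$, which gives the lower bound in Theorem 4.1. For Theorem 4.2, we make the dual objective flat on a short interval and plant a satisfiability instance there. Appendices C and D contain the proofs.

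**Interpretation of Bounds.** The exponential size in Theorem 4.1 is the price of leaving the divergence open. For any one $f$, at most $\lceil1/\varepsilon\rceil$ assortments suffice for all radii. Indeed, for each $j\le\lceil1/\varepsilon\rceil$, the sets $\{\delta:R_f^\delta(S)\ge j\varepsilon\}$ are nested intervals, and we keep an $S$ with the largest one.

Theorem 4.2 concerns exact and high-precision optimization, and its revenue gaps are exponentially small. Its divergence is artificial. It shows that convexity and a low-dimensional dual cannot by themselves explain the results of Section 3.

## A. Proof of Duality Results

### A.1. Standard Divergences

***Proof of Lemma 3.1.*** The TV formula is Lemma 3.1 of Zhang et al. (2026), and the KL formula is due to Hu and Hong (2013). In the other cases, write $x_i=q_i/p_i$ and dualize only the constraint $\mathbb E_S[x]=1$. There is no duality gap, since $x\equiv1$ satisfies the remaining constraints strictly.

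For $k>1$, those constraints are $x\ge0$ and $\mathbb E_S[x^k]\le\kappa^k$. As in Duchi and Namkoong (2021), Hölder's inequality gives

$$R_f^\delta(S)=\sup_\tau\big\{\tau-\kappa\,\mathbb E_S[(\tau-r)_+^s]^{1/s}\big\}=\sup_{\tau>0}\{\tau-\kappa(\tau-c_\tau(S))\}.$$

For $k<1$, they are $x\ge0$ and $\mathbb E_S[x^k]\ge1+k(k-1)\delta$. The right side is positive, since otherwise every $q$ is feasible and $R^\star_f(\delta)=0$. The reverse Hölder inequality gives

$$R_f^\delta(S)=\sup_{\tau>0}\big\{\kappa\,\mathbb E_S[(\tau+r)^s]^{1/s}-\tau\big\}=\sup_{\tau>0}\{\kappa(\tau+c_\tau(S))-\tau\}.$$

In both cases a multiplier $\tau\le0$ has dual value at most $0$, which is the limit as $\tau\downarrow0$. Rearranging proves the lemma. $\square$

Each $U$ is bounded, concave, and strictly increasing until it reaches its supremum. Since $p_0>0$, we have $\mathbb E_S[u_\tau(r)]<\sup u_\tau$. Thus $c_\tau(S)\in[0,1]$ is well defined and continuous in $\tau$. Also, $u_\tau(r)>u_\tau(c_\tau(S))$ exactly when $r>c_\tau(S)$.

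**Lemma A.1.** *If $\tau'<\tau$, then $u_{\tau'}$ is a concave nondecreasing function of $u_\tau$, and*

$$(\tau'/\tau)\,c_\tau(S)\le c_{\tau'}(S)\le c_\tau(S).$$

*Moreover, $c_\tau(S)/\tau$ is bounded. For TV, KL and $\chi^2$ it is at most $C=\max\{1,\log(1+V)\}$.*

*Proof.* Wherever $u_\tau'$ vanishes, so does $u_{\tau'}'$. Elsewhere, the ratio $u'_{\tau'}(r)/u'_\tau(r)$ in the four cases is

$$\mathbf 1\{r<\tau'\},\qquad e^{-r(1/\tau'-1/\tau)},\qquad\Big(\frac{(1-r/\tau')_+}{1-r/\tau}\Big)^{s-1},\qquad\Big(\frac{1+r/\tau'}{1+r/\tau}\Big)^{s-1}.$$

Each is nonincreasing in $r$, which proves the first claim. Jensen's inequality then gives $c_{\tau'}(S)\le c_\tau(S)$.

The other claims follow from $U(c_\tau(S)/\tau)=\mathbb E_S[U(r/\tau)]$. The right side is nonincreasing in $\tau$ and at most $\frac V{1+V}\sup U$. $\square$

### A.2. Divergences Built from Utilities

**Lemma A.2.** *Let $u$ be concave, nondecreasing and $1$-Lipschitz on $[0,\infty)$, with $u(0)=0$ and $u(t)/t\to0$ as $t\to\infty$. Then $f_u(x)=\sup_{t\ge0}\{u(t)-xt\}$ is a generator, and*

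$$R_{f_u}^\delta(S)=\sup_{\lambda>0}\big\{\lambda\,\mathbb E_S[u(r/\lambda)]-\lambda\delta\big\}.$$

*The expression in braces is concave in $\lambda$.*

*Proof.* The function $f_u$ is convex, lower semicontinuous, nonnegative, finite on $(0,\infty)$, and zero on $[1,\infty)$.

Given $q$, cap each ratio $x_i=q_i/p_i$, $i\in S$, at $1$ and move the freed mass to the no-purchase option. That option then has ratio at least $1$, so neither the divergence nor the revenue increases. Hence

$$R_{f_u}^\delta(S)=\min\Big\{\sum_{i\in S}p_ix_ir_i:\ x\in[0,1]^S,\ \sum_{i\in S}p_if_u(x_i)\le\delta\Big\}.$$

The point $x\equiv1$ satisfies the last constraint strictly, so strong duality holds. For $\lambda>0$ we have $xr+\lambda f_u(x)\ge\lambda u(r/\lambda)$, with equality when $x$ is a supergradient of $u$ at $r/\lambda$. Such an $x$ lies in $[0,1]$. The multiplier $\lambda=0$ gives the value $0$, which does not exceed the displayed supremum.

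Concavity holds because $\lambda u(r/\lambda)$ is a perspective of $u$. $\square$

## B. Results on the Solution Path

### B.1. Single Crossing

***Proof of Lemma 3.3.*** A score $w_i(\tau)$ is positive exactly when $r_i>c_\tau^\star$. Lemma A.1 gives $c^\star_{\tau'}\le c^\star_\tau$, which proves part 1.

Let $h(r)=u_\tau(r)-u_\tau(c_\tau^\star)$ and $\tilde h(r)=u_{\tau'}(r)-u_{\tau'}(c_{\tau'}^\star)$. By Lemma A.1, $\tilde h=\phi\circ h$ for a concave $\phi$, and $\phi(0)=\tilde h(c_\tau^\star)\ge0$. So $\phi(y)/y$ is nonincreasing for $y>0$. It follows that $\omega=\tilde h/h$ is positive and nonincreasing on $r>c^\star_\tau$.

Take $i,j$ as in part 2, and suppose $j<i$. The tie rule forces $w_i(\tau)>w_j(\tau)$, so $r_j\ge r_i>c_\tau^\star$. Then

$$w_i(\tau')=\omega(r_i)w_i(\tau)>\omega(r_j)w_j(\tau)=w_j(\tau'),$$

a contradiction. Hence $i<j$ and $r_j\le r_i$.

The tie rule now forces $w_j(\tau')>w_i(\tau')$, which requires $v_j>v_i$. The indexing convention then excludes $r_j=r_i$. $\square$

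***Proof of Theorem 3.4.*** By Lemma 3.1, $R_f^\star(\delta)=A_\delta\sup_\tau\{c_\tau^\star-B_\delta\tau\}$. The expression in braces is continuous, tends to $0$ as $\tau\downarrow0$, and tends to $-\infty$ as $\tau\to\infty$. Its supremum is positive, so it is attained at some $\tau(\delta)$. The assortment $S(\delta)=S_{\tau(\delta)}$ is optimal.

Adding the optimality inequalities for $\delta<\delta'$ gives $(B_{\delta'}-B_\delta)(\tau(\delta)-\tau(\delta'))\ge0$. So it suffices to compare $S_\tau$ and $S_{\tau'}$ for $\tau'<\tau$.

Part 1 follows from Lemma 3.3(1). Both sets are initial segments of their orders. Thus any $i\in S_\tau\setminus S_{\tau'}$ and $j\in S_{\tau'}\setminus S_\tau$ have changed order, and Lemma 3.3(2) gives part 2. At least as many items enter as leave, and each entering item is more attractive than each leaving one. This gives part 3. $\square$

### B.2. Length of the Path

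***Proof of Theorem 3.5.*** **Upper bound.** If $R^\star_f(\delta)=0$, every assortment is optimal. Hence the sets $S_\tau$ form a $0$-menu. By Lemma 3.3, at most $\bar Q(N,K)$ of them have size $K$. The others have the form $\{1,\dots,n\}$ with $n<K$.

For TV, $c_\tau(S)-\delta\tau$ is piecewise linear with breakpoints at revenues. So the sets $S_{r_1},\dots,S_{r_N}$ suffice.

**Lower bound, Step 1: nearly identical items.** Given points $(a_i,b_i)\in\mathbb R^2$ and a small $h>0$, set

$$r_i=\tfrac12+ha_i,\qquad v_i=(1+hb_i)/K.$$

Take $y>0$ so small that $f$ is $C^2$ with $f''>0$ on a neighborhood of $[1-y,1+y]$. Let $\delta_y=(f(1+y)+f(1-y))/2>0$. Define $\eta$ and $\lambda>0$ by

$$\eta/\lambda=f'(1+y),\qquad(\eta-\tfrac12)/\lambda=f'(1-y).$$

Write $u=u_{\eta,\lambda}$, so that $u(r)=-\lambda f^*((\eta-r)/\lambda)$ for the convex conjugate $f^*$. On $[0,\frac12]$, the derivative $u'$ decreases strictly from $1+y$ to $1-y$.

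Let $|S|=K$. At $h=0$, the revenue is $0$ or $\frac12$ with equal probability. The gradient of the objective in (1) at $(\eta,\lambda)$ is

$$\big(1-\mathbb E_S[u'(r)],\ \mathbb E_S[f(u'(r))]-\delta_y\big)=(0,0),$$

and its value is $\mathbb E_S[ru'(r)]=(1-y)/4$. With $z=(\eta-r)/\lambda$, its Hessian is

$$-\lambda^{-1}\,\mathbb E_S\big[(f^*)''(z)\,(1,-z)^\top(1,-z)\big].$$

This matrix is negative definite because $z$ takes two values.

By the implicit function theorem, the critical point persists for small $h$. By concavity, it is the global maximizer. Differentiating the value in $h$ gives

$$R_f^{\delta_y}(S)=\frac{1-y}4+\frac{h(1-y)}{2K}\sum_{i\in S}\big(a_i+t(y)b_i\big)+o(h),\qquad t(y)=\frac{u(1/2)-u(0)}{2(1-y)}.\tag{2}$$

The function $t$ is continuous and satisfies $\frac14<t(y)<\frac{1+y}{4(1-y)}$. It is therefore nonconstant, and its range contains an open interval $J$.

**Step 2: smaller assortments.** If $|S|<K$, the purchase probability $p$ tends to a limit below $\frac12$ as $h\to0$. Multiply each item's choice probability by $1-y$. By convexity, the divergence of the resulting distribution is

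$$pf(1-y)+(1-p)f\Big(1+\frac{yp}{1-p}\Big)\le2p\delta_y\le\delta_y.$$

Its revenue is $p(1-y)/2+O(h)$. For small $h$, this is below (2).

**Step 3: choosing the points.** Take $N$ points with $Q(N,K)$ $K$-sets. Each $K$-set is cut off in an open set of directions. After possibly negating all points, at least half of these sets $T$ are unique maximizers of $\sum_{i\in S}(a_i+t_Tb_i)$ over $|S|=K$, for some real $t_T$.

Fix $t_0\in J$ and replace $(a_i,b_i)$ by $(a_i-t_0\Lambda b_i,\Lambda b_i)$. This replaces $t_T$ by $t_0+t_T/\Lambda$, which lies in $J$ for large $\Lambda$.

Now choose $y_T$ with $t(y_T)=t_T$. There are finitely many sets $T$. So by (2), a single small $h$ makes each $T$ the unique optimum at radius $\delta_{y_T}$. $\square$

### B.3. Analysis of Algorithm 1

***Proof of Theorem 3.6.*** **Correctness of pruning.** Let $I(a,b)$ be the set of items with fewer than $K$ dominators in $[N]$ on $[a,b]$. By Lemma 3.3, it contains the first $K$ items of $\pi_{\tau_\ell}$ for all $a\le\ell\le b$. It can only shrink when the interval shrinks.

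Suppose a call receives $I\supseteq I(a,b)$. Then Step 1 finds the true $c_\tau^\star$ and $S_\tau$. If an item has at least $K$ dominators, consider the first $K$ of them in $\pi_{\tau_a}$. By transitivity, each has fewer than $K$ dominators and so lies in $I$. Hence Step 3 leaves exactly $I(a,b)$, and the hypothesis passes to both recursive calls.

By the proof of Theorem 3.4, $S_{\tau_a}=S_{\tau_b}$ implies that $S_\tau$ is constant in between. The algorithm therefore finds every $S_{\tau_\ell}$.

**Cost of one call.** Add $K$ dummy items with zero attraction. Computing $c_\tau^\star$ then amounts to maximizing

$$\frac{\sum_{i\in S}v_iu_\tau(r_i)}{\sum_{i\in S}(v_i+1/K)}$$

over $|S|=K$. A fixed-size subset maximizing such a ratio, with positive denominator weights, can be found in linear time (Eppstein and Hirschberg, 1997). Dominators are counted by merge sort. A call thus costs $O(|I|\log N)$.

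**Cost of one depth.** Let $P$ be the number of distinct sets $S_{\tau_\ell}$. At a fixed depth, at most $P$ calls reach Step 3, because their intervals have disjoint interiors and each contains a change of $S_\tau$.

Among the items preceding $i$ in $\pi_{\tau_\ell}$, let $\alpha_i(\ell)$ count those with smaller index and $\beta_i(\ell)$ those with larger index. By Lemma 3.3, the first group shrinks and the second grows as $\ell$ increases. So $i$ has exactly $\alpha_i(b)+\beta_i(a)$ dominators on $[a,b]$. For $i\in I(a,b)$ there are two cases.

- If $\alpha_i(a)\ge K$, then $\alpha_i(a)\ge K>\alpha_i(b)$. For each $i$, this happens in at most one interval at this depth.
- Otherwise, $\alpha_i(a)+\beta_i(a)\le2K-2$. For each interval, this holds for at most $2K-1$ items.

The pruned sets at one depth therefore have total size at most $N+2KP$. The total time is $O((N+KP)\log N\log(L+2))$. For TV, both $P$ and $L$ are at most $N$. Otherwise $P=O(NK^{1/3})$ and $\log(L+2)=O(\log(C/\varepsilon))$.

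**Accuracy.** The TV grid is exact by Appendix B.2. For KL and $\chi^2$, we may assume $R_f^\star(\delta)>\varepsilon$. Let $\tau=\tau(\delta)$ and $H(\tau')=A_\delta(c^\star_{\tau'}-B_\delta\tau')$.

We have $H(\tau)\le c_\tau^\star\le C\tau$, where for $\chi^2$ the first inequality uses $c^\star_\tau\le\tau$. Hence $\tau>\tau_L$. There are two cases.

- If $\tau\le\tau_0$, some grid point equals $\theta\tau$ with $1-\varepsilon\le\theta\le1$. Lemma A.1 gives $H(\theta\tau)\ge\theta H(\tau)\ge H(\tau)-\varepsilon$.
- If $\tau>\tau_0=1/\varepsilon$, then $B_\delta<1/\tau<\frac12$, so $A_\delta\le2$. The bounds $t-t^2/2\le U(t)\le t$ give $c_{\tau_0}(S)\ge\mathbb E_S[r]-\varepsilon/2\ge c_\tau(S)-\varepsilon/2$. Hence $H(\tau_0)\ge H(\tau)-\varepsilon$.

Given $\delta$, select the entry that maximizes $A_\delta\max_\ell\{c_{\tau_\ell}(S)-B_\delta\tau_\ell\}$. This quantity is a lower bound on $R_f^\delta(S)$, so the selected entry has the stated accuracy. The dual objective is concave in $\tau$, and binary search takes $O(K\log(L+2))$ time per entry. $\square$

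## C. Proof of the Universal Menu Bounds

### C.1. Upper Bound in Theorem 4.1

**The menu.** Let $\rho=\varepsilon/4$. By Bronshtein (1976), there is a family $\mathcal Z$ of $\exp(O(\rho^{-1/2}))$ nonempty compact convex subsets of $[0,1]^2$ such that every nonempty compact convex subset is within Hausdorff distance $\rho$ of a member. For $Z\in\mathcal Z$, define

$$G_Z(r)=\rho+\max\{y:(r',y)\in Z,\ r'\le r+\rho\},$$

with $G_Z(r)=0$ if there is no such point. Let $S_Z$ consist of the at most $K$ items with the largest positive values of $v_iG_Z(r_i)$.

**The dual certificate.** Fix $f$, $\delta$ and an optimal assortment $S^\star$ with value $R^\star$. Let $(\eta,\lambda)$ attain (1) for $S^\star$. Put $u=u_{\eta,\lambda}$ and $g=u-\mathbb E_{S^\star}[u(r)]$.

The function $u$ is an infimum of increasing affine functions. It is finite at $0$ because $R^\star$ is finite. So it is finite, continuous, concave and nondecreasing on $[0,\infty)$.

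Taking $x=1$ in its definition gives $u(r)\le r-\eta$. Hence $g(r)\le r-R^\star-\lambda\delta\le1$ on $[0,1]$. Using the pair $(\eta-2\rho,\lambda)$ in (1) gives, for every $S$,

$$R_f^\delta(S)\ge R^\star-2\rho+\mathbb E_S[g(r+2\rho)].\tag{3}$$

**Approximation.** The set $\{(r,y)\in[0,1]^2:y\le g(r)\}$ is compact and convex. It is nonempty since $g(1)\ge0$. Choose $Z\in\mathcal Z$ within distance $\rho$ of it. For $r\in[0,1]$, we claim that

$$G_Z(r)\ge g(r)_+,\qquad\text{and}\qquad G_Z(r)\le g(r+2\rho)+2\rho\ \text{ whenever }G_Z(r)>0.$$

For the first inequality, if $g(r)\ge0$, approximate $(r,g(r))$ by a point of $Z$. For the second, approximate the point of $Z$ that defines $G_Z(r)$. This yields $(r'',y'')$ with $r''\le r+2\rho$ and $g(r'')\ge y''\ge G_Z(r)-2\rho$.

**Final Bound.** The set $S_Z$ maximizes $\sum_{i\in S}v_iG_Z(r_i)$ over $\mathcal S_K$. Therefore

$$(1+v(S_Z))\,\mathbb E_{S_Z}[g(r+2\rho)+2\rho]\ \ge\ g(0)+\sum_{i\in S_Z}v_iG_Z(r_i)\ \ge\ g(0)+\sum_{i\in S^\star}v_ig(r_i)=0.$$

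By (3), $R_f^\delta(S_Z)\ge R^\star-4\rho=R^\star-\varepsilon$. $\square$

### C.2. Lower Bound in Theorem 4.1

**The instance.** For $m\ge1$, set

$$n=16m,\qquad K=m+1,\qquad h=\frac1{4(n+1)},\qquad\gamma=\frac{h^2}{16}.$$

Let $\bar u(t)=t-t^2/4$ on $[0,1]$ and $\bar u(t)=3/4$ for $t>1$. There is an *anchor* item with revenue and attraction $1$. There are also items $j\in[n]$ with

$$r_j=\frac34+jh,\qquad v_j=\frac1{100m\,(\bar u(r_j)-0.38)}\in\Big[\frac1{37m},\frac1{22m}\Big].$$

**The divergences.** Let $T\subseteq[n]$ have size $m$. On each interval $[r_j-h/2,r_j+h/2]$ with $j\in T$, replace $\bar u$ by the minimum of its tangents at the two endpoints. Call the result $u_T$. It satisfies the hypotheses of Lemma A.2, and

$$u_T(r_j)=\bar u(r_j)+\gamma\,\mathbf 1\{j\in T\}.$$

Let $R_T$ denote the robust revenue for $f_{u_T}$ at radius $1/4$.

**Robust revenues.** Suppose $S\in\mathcal S_K$ omits the anchor. Its purchase probability is below $1/3$, so $\mathbb E_S[u_T(r/\lambda)]\le1/4$ for all $\lambda$. Thus $R_T(S)=0$.

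Suppose instead that $S$ consists of the anchor and a set $J\subseteq[n]$ with $|J|\le m$. At $\lambda=1$, the objective in Lemma A.2 has right derivative $\mathbb E_S[u_T(r)-ru_T'(r-)]-\frac14$. This is at most $0$, because $u_T(r)-ru_T'(r-)$ is nondecreasing and equals $\frac14$ at $r=1$.

The left derivative is $\mathbb E_S[u_T(r)-ru_T'(r+)]-\frac14$. All terms in the expectation are nonnegative, and the anchor contributes $\frac34$ with probability at least $\frac13$. So the left derivative is at least $0$.

Hence $\lambda=1$ is optimal, and

$$R_T(S)=\mathbb E_S[u_T(r)]-\frac14=0.13+\frac{\gamma\,v(J\cap T)-(m-|J|)/(100m)}{2+v(J)}.$$

The fraction is at least $\gamma/75$ when $J=T$. It is at most $\gamma/88$ when $|J\cap T|\le m/2$.

**Counting.** Let $\varepsilon\le\gamma/600$. An assortment that is $\varepsilon$-optimal for $R_T$ must contain the anchor and have $|J\cap T|>m/2$. For a fixed $J$ and a uniformly random $T$, a union bound over subsets of $J$ shows that this has probability at most

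$$2^m(m/n)^{m/2}=2^{-m}.$$

So an $\varepsilon$-menu needs at least $2^m$ entries. Since $\gamma=1/(256(16m+1)^2)$, we can take $m=\Omega(\varepsilon^{-1/2})$. $\square$

## D. Proof of Theorem 4.2

### D.1. Construction of the Divergence

A *task* is either a pair $(N,K)$ written in unary or a Boolean formula. Appendices D.2 and D.3 assign to each task numbers $N,K$ and concave functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R$. These satisfy $|\varphi_i|\le20$ on $[-4,4]$ and can be evaluated in polynomial time. Their concavity always comes from the identity

$$\operatorname{dist}(x,Y)^2-x^2=\inf_{y\in Y}(y^2-2xy).$$

**The instance of a task.** Fix a prefix-free binary code for tasks, with polynomial-time encoding and decoding. Pad it so that each codeword has length $b\ge10N+20$. A codeword determines a dyadic subinterval $J$ of $[\frac34,1]$ of length $2^{-b-2}$. Different tasks get intervals with disjoint interiors.

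Let $y_1,\dots,y_N$ divide $J$ into $N+1$ equal parts. With $\delta_0=\frac18$, set

$$h=\frac{|J|}{10(N+1)},\quad\zeta=\frac{h^2}{1000K},\quad a_i=\frac{(1-h^2)y_i}4,\quad r_i=y_i^2,\quad v_i=\frac{\delta_0}{K(a_i-\delta_0)}.$$

These are rationals of polynomial bit length, and $1/K\le v_i\le3/K$.

**The utility.** Start from $\bar u(t)=\min\{t,\sqrt t/2\}$, and write $\lambda=1+hx$. For each item of each task, define $u$ on the window $\{r_i/\lambda:|x|\le4\}$ by

$$\lambda u(r_i/\lambda)=\min\Big\{\frac{y_i\sqrt\lambda}2,\ a_i(1+\lambda)+\frac{\zeta\varphi_i(x)}{v_i}\Big\}.\tag{4}$$

Elsewhere let $u=\bar u$. On this window, $\sqrt t$ is within $3h$ of $y_i$, so all windows are disjoint.

The first term in (4) is $\lambda\bar u(r_i/\lambda)$. To compare the two terms, note that $|\zeta\varphi_i/v_i|\le h^2/50$ and

$$a_i(1+\lambda)-\frac{y_i\sqrt\lambda}2=\frac{y_ih^2}4\Big[\frac{x^2}{(1+\sqrt\lambda)^2}-(1+\lambda)\Big].\tag{5}$$

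The bracket exceeds $1$ at $|x|=4$ and is below $-1$ for $|x|\le1$. So the minimum in (4) is the first term near the ends of the window and the second term for $|x|\le1$. The left side of (5) is convex in $\lambda$, so it is positive whenever $|x|\ge4$.

The right side of (4) is concave in $\lambda$. Taking perspectives shows that $u$ is concave on each window. Since $u=\bar u$ near the ends of a window, modifying $\bar u$ on a single window preserves concavity. The function $u$ is the infimum of these single modifications, so it is concave.

It equals $\bar u$ outside $[\frac12,1]$, and therefore satisfies the hypotheses of Lemma A.2. We take $f=f_u$.

**Proof of part 1.** On a window belonging to a codeword of length $b$, we have $0\le\bar u-u\le h^2\le2^{-b}$. To evaluate $u(t)$ within $2^{-p}$, it suffices to decode the first $O(p)$ bits of the position of $\sqrt t$ in $[\frac34,1]$. If they begin with a codeword and $t$ lies in one of its windows, apply (4). Otherwise, use $\bar u(t)$.

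For $x\ge1$, $f(x)=0$. For $0<x<1$, $f(x)$ is the maximum of a concave $1$-Lipschitz function on $[0,x^{-2}]$. Ternary search computes it in polynomial time.

**The objective on a task's instance.** Let $\Phi_S(\lambda)=\lambda\mathbb E_S[u(r/\lambda)]-\delta_0(1+\lambda)$. By Lemma A.2, $\Phi_S$ is concave and

$$R_f^\delta(S)=\delta_0+\sup_{\lambda>0}\{\Phi_S(\lambda)+(\delta_0-\delta)\lambda\}.\tag{6}$$

We have $u(t)\le\sqrt t/2$ everywhere and $v_i(a_i-\delta_0)=\delta_0/K$. Together with (4) and (5), this gives

$$(1+v(S))\,\Phi_S(\lambda)\le\zeta\,\mathbf 1\{|x|\le4\}\sum_{i\in S}\varphi_i(x)-\delta_0(1+\lambda)\Big(1-\frac{|S|}K\Big)\tag{7}$$

for all $\lambda>0$, with equality when $|x|\le1$. Since $1+v(S)\le4$, it follows that

$$\Phi_S(\lambda)\le-\frac{1+\lambda}{40K}\qquad\text{whenever }|S|<K.\tag{8}$$

### D.2. Proof of Part 2

For the task $(N,K)$, list the $K$-subsets lexicographically as $T_1,\dots,T_M$, where $M=\binom NK$. Put $g=\frac1{2(M+1)}$ and $x_\ell=2\ell g$. Define

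$$Y_i=\mathbb R\setminus\bigcup_{\ell:\,i\in T_\ell}(x_\ell-g,x_\ell+g),\qquad\varphi_i(x)=\operatorname{dist}(x,Y_i)^2-x^2.$$

Evaluating $\varphi_i$ requires computing only one set $T_\ell$ from its index.

Let $W=1+Kv_1$. The numbers $Kv_i$ differ by at most $2^{2-b}$, and $g\ge2^{-N-1}$. Hence, for $|S|=K$,

$$\Big|\frac W{1+v(S)}-1\Big|\le2^{2-b}\le\frac{g^2}{3K}.$$

Take the radius $\delta_\ell=\delta_0-2K\zeta x_\ell/(hW)$, which lies in $(\delta_0-h,\delta_0)$. For $|x|\le1$ we have $|\varphi_i(x)|\le1$. So by (7), for $|S|=K$ and $|x|\le1$, the objective in (6) equals

$$C_\ell+\frac\zeta W\Big[\sum_{i\in S}\operatorname{dist}(x,Y_i)^2-K(x-x_\ell)^2+\xi_S(x)\Big],\qquad|\xi_S(x)|\le\frac{g^2}3.$$

Here $C_\ell=\delta_0-\delta_\ell+\zeta Kx_\ell^2/W>0$ does not depend on $S$.

Each distance is at most $g$, and $|\pm1-x_\ell|\ge2g$. The bracket is therefore smaller at $x=\pm1$ than at $x_\ell$. By concavity, the supremum in (6) is attained with $|x|\le1$. We compare three kinds of assortment.

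- For $S=T_\ell$, the bracket at $x_\ell$ is at least $(K-\frac13)g^2>0$.
- For any other $S$ of size $K$, the bracket is at most $(K-\frac23)g^2$. Indeed, if $|x-x_\ell|<g$, an item outside $T_\ell$ has distance $0$. Otherwise, the quadratic term is at least the sum of the squared distances.
- For $|S|<K$, the objective in (6) is negative, by (8) and $h<1/(40K)$.

Thus $T_\ell$ is the unique optimum at radius $\delta_\ell$, and $M_f(N,K)\ge\binom NK$.

For the reverse inequality, consider any instance and radius, and fix optimal multipliers in (1) for an optimal assortment. The argument before Lemma 3.3 applies to the nondecreasing function $u_{\eta,\lambda}$. It produces an optimal assortment that either has size $K$ or is one of the sets $\{1,\dots,n\}$, $n<K$, in revenue order. This leaves at most $K-1$ further nonempty candidates, so

$$\binom NK\le M_f(N,K)\le\binom NK+K-1.$$

The equality in part 2 and the corresponding entry of Table 1 are to be read in this sense: they count the assortments of full size $K$, all of which are needed. We do not determine whether the at most $K-1$ smaller sets can be needed on the same instance. $\square$

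### D.3. Proof of Part 3

**The functions.** Take a formula in $n$ variables with values in $\{\pm1\}$. Let $K=n+1$ and $N=2n+1$. The items are $*$ and the pairs $(k,s)\in[n]\times\{\pm1\}$. Put

$$d_k=(100n)^{-k},\qquad m_k=n+1-k,\qquad\Gamma=\sum_{k=1}^nm_kd_k^2.$$

For a sign vector $\sigma$ of length $k\ge0$, let $x_\sigma=\sum_{j\le k}\sigma_jd_j$. Distinct vectors of length $k$ give points at least $d_k$ apart.

Let $Y_{k,s}$ be the complement of the open intervals with endpoints

$$x_\sigma-s\,m_kd_k\quad\text{and}\quad x_\sigma+s(m_k+4)d_k,\qquad\sigma\in\{\pm1\}^{k-1}.$$

For fixed $(k,s)$, these intervals are disjoint. Let $Y_*$ be the complement of the intervals $(x_\sigma-d_{n+1},x_\sigma+d_{n+1})$ over all satisfying assignments $\sigma$. Define

$$\psi_{k,s}(x)=\operatorname{dist}(x,Y_{k,s})^2-m_k^2d_k^2,\qquad\psi_*(x)=\operatorname{dist}(x,Y_*)^2,\qquad\varphi_i(x)=\psi_i(x)-x^2-\frac\Gamma K.$$

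These functions can be evaluated in polynomial time by finding the nearest $x_\sigma$ one sign at a time.

The value $\psi_{k,s}(x)$ is positive exactly when $x=x_\sigma+st$ for some $\sigma\in\{\pm1\}^{k-1}$ and $0<t<4d_k$. In that case

$$\psi_{k,s}(x)\le t^2+2m_kd_kt,\qquad\text{with equality if }t\le2d_k.\tag{9}$$

For fixed $k$, these regions are disjoint over all $\sigma$ and $s$. So at most one item of each level $k$ has positive $\psi$ at any $x$.

**A telescoping identity.** For $\sigma$ of length $k$, let $t_j=\sigma_j(x-x_{(\sigma_1,\dots,\sigma_{j-1})})$. Since $m_{j-1}=m_j+1$,

$$t_j^2+2m_jd_jt_j-m_{j-1}t_j^2=m_jd_j^2-m_j(t_j-d_j)^2.$$

We have $m_0=K$, $t_1^2=x^2$ and $(t_j-d_j)^2=(x-x_{(\sigma_1,\dots,\sigma_j)})^2$. Summing over $j$ gives

$$\sum_{j\le k}(t_j^2+2m_jd_jt_j)-Kx^2=\sum_{j\le k}m_jd_j^2-m_k(x-x_\sigma)^2.\tag{10}$$

**Satisfiable formulas.** Let $\sigma$ be a satisfying assignment. Take $x=x_\sigma$ and $S=\{*\}\cup\{(k,\sigma_k):k\in[n]\}$. Every $t_j$ lies in $(0,2d_j)$, so (9) and (10) give $\sum_{i\in S}\varphi_i(x)=d_{n+1}^2$. By (6) and (7),

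$$R_f^\star(\delta_0)\ge\delta_0+\zeta d_{n+1}^2/4.$$

**Unsatisfiable formulas.** Now $\psi_*\equiv0$. Fix $x$, and let $k$ be the largest level with a positive $\psi$ at $x$, or $k=0$ if there is none. Let $\sigma$ be the corresponding vector of length $k$, so that $0<t_k<4d_k$ if $k\ge1$. For $j<k$,

$$|t_j-d_j|\le\sum_{j<i<k}d_i+4d_k<d_j.$$

Hence the items with positive $\psi$ are exactly $(j,\sigma_j)$ for $j\le k$. By (9) and (10), every $S$ of size $K$ satisfies

$$\sum_{i\in S}\varphi_i(x)\le\sum_{j\le k}m_jd_j^2-\Gamma\le0.$$

With (6)–(8), this gives $R_f^\star(\delta_0)\le\delta_0$. The decision problem is therefore NP-hard.

**Finding an assortment.** Let $S$ be $\varepsilon$-optimal for $\varepsilon=\zeta d_{n+1}^2/8$. The quantity $\log(1/\varepsilon)$ is polynomial in the size of the formula.

If the formula is satisfiable, then (6)–(8) force $|S|=K$ and $\max_{|x|\le4}\sum_{i\in S}\varphi_i(x)\ge d_{n+1}^2/8$. If it is not, this maximum is at most $0$ for every $S$ of size $K$. Ternary search on this concave, $O(K)$-Lipschitz function distinguishes the two cases in polynomial time. $\square$
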